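\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\pagestyle{headings}
\title{Nearly Tight Bounds for Unsatisfiable\\ Almost Disjoint Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider constraints on $d$-valued variables, each forbidding one assignment to $k$ variables, such that any two constraints share fewer than $\ell$ variables. Let $m_\ell(k,d)$ be the largest number of constraints that guarantees satisfiability. Scheder's bounds on this number are more than a factor $d^\ell$ apart, and he asked whether this exponential loss can be removed. We remove it, at a cost polynomial in $k$: there is an absolute constant $c$ such that
$$m_\ell(k,d)\ge k^{-c}\,d^{k\ell/(\ell-1)}$$
for all $d\ge2$ and $2\le\ell\le k$. If $k\ge2\ell-1$, we show that even
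$$m_\ell(k,d)\ge k^{-c}\,(d^k\ln d)^{\ell/(\ell-1)}\ .$$
In this range, the known upper bound is therefore optimal up to a polynomial in $k$ that depends on neither $d$ nor $\ell$.
\end{abstract}

\section{Introduction}

How much does it cost to keep the constraints of an unsatisfiable formula apart? Suppose every variable has $d$ values and every constraint forbids one assignment to $k$ variables. Then $d^k$ constraints are needed to rule out everything, and $d^k$ suffice if they all use the same variables. Now insist that no two constraints share $\ell$ variables. On $n$ variables there is room for about $n^\ell$ constraints, and about $nd^k\ln d$ random ones leave no solution. Equating the two numbers, and ignoring factors that depend on $k$, suggests the answer $(d^k\ln d)^{\ell/(\ell-1)}$. Can a clever formula do much better than a random one?

Let $m_\ell(k,d)$ be the largest $m$ such that every such formula with at most $m$ constraints is satisfiable. Scheder~\cite{Sch08} proved that, for an absolute constant $c_0$,
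\begin{equation}\label{old}
\frac1k\left(\frac{d^k}{ed^{\ell-1}k}\right)^{\ell/(\ell-1)}\le m_\ell(k,d)<c_0\left(\frac{k^2}{\ell}\,d^k\ln d\right)^{\ell/(\ell-1)} .
\end{equation}
For the lower bound he deletes up to $\ell-1$ literals from each constraint, which costs a factor $d^\ell$ in the end. As a result, the two bounds have different powers of $d$ for every $k$ and $\ell$, and the lower one drops below $d^k$ once $\ell(\ell-1)\ge k$. Whether this loss can be avoided is the first open problem of~\cite{Sch08}.

The Boolean case was taken up again by Scheder~\cite{Sch10} and by Chandrasekaran, Goyal and Haeupler~\cite{CGH}. For linear formulas, \cite{Sch10} places $m_2(k,2)$ between $4^k/(8e^2k^2)$ and $4k^24^k$, but its bounds for general $\ell$ still differ by a factor exponential in $\ell$. The case $k=\ell=2$ is known as single-conflict coloring of graphs~\cite{DEKO,BM}. There, the results of Dvo\v r\'ak, Esperet, Kang and Ozeki~\cite{DEKO} give $m_2(2,d)=d^{4+o(1)}$.

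More is known about the parallel question for hypergraph coloring, which goes back to Erd\H os and Lov\'asz~\cite{EL}. For fixed $k>\ell$, Kostochka, Mubayi, R\"odl and Tetali~\cite{KMRT} showed that the smallest non-$d$-colorable $k$-uniform hypergraph with edge intersections below $\ell$ has $\Theta((d^{k-1}\ln d)^{\ell/(\ell-1)})$ edges. For fixed $\ell$ and large $k$, see~\cite{KK,KS,AS}. In hypergraph coloring one can treat two sets of vertices independently by giving them disjoint sets of colors. We cannot do this, since a constraint may mix values arbitrarily. Logarithmic gains are also known under degree conditions: for coloring linear hypergraphs~\cite{FM}, for correspondence coloring of hypergraphs without short cycles~\cite{YZ}, and for independent sets when pair degrees are small~\cite{Leb}. We assume nothing about degrees, and all three parameters may grow.

\subsection{Notation and Terminology}

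We use the terminology of~\cite{Sch08}. A \emph{literal} has the form $x\ne b$ with $b\in\{0,\dots,d-1\}$. A \emph{constraint} $C$ is a set of literals on distinct variables, read as a disjunction, and $\vbl(C)$ is its set of variables. A \emph{$(k,d)$-CSP} $F$ is a set of constraints of size $k$. It is \emph{$\ell$-disjoint} if any two of them share fewer than $\ell$ variables. We write $m=|F|$, and $\deg(x)$ for the number of constraints in which $x$ occurs.

A partial assignment \emph{hits} the literal $x\ne b$ if it gives $x$ the value $b$. A constraint is \emph{alive} if all its literals on assigned variables are hit, and \emph{violated} if all its literals are hit. Let $f(C)$ be the number of unassigned variables of $C$. An unassigned variable $x$ is \emph{heavy} if
$$\sum_{C\text{ alive},\ x\in\vbl(C)}d^{-f(C)}>\frac1{4k}\ .$$
Throughout the paper,
$$q=d^{k/(\ell-1)},\qquad p_0=\frac{1+1/k}{d},\qquad R=\lceil30k\ln d\rceil,\qquad K=2kR\ .$$
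Thus $d^{k\ell/(\ell-1)}=qd^k$, and $p_0^j\le ed^{-j}$ for $0\le j\le k$. All CSPs in our proofs have $m\le d^{3k}$, hence at most $d^{4k}$ variables and $d^{5k}$ possible literals. Constants hidden in $O(\cdot)$ are absolute. Since $k\ge2$, a factor $k^{O(1)}$ absorbs constant factors.

\subsection{Results}

Our first theorem removes the exponential loss from~(\ref{old}) for all parameters.

\begin{theorem}\label{thm-all}
There is an absolute constant $c$ such that for all $d\ge2$ and $2\le\ell\le k$,
$$m_\ell(k,d)\ge k^{-c}\,d^{k\ell/(\ell-1)}\ .$$
\end{theorem}

This is within a factor $k^{O(1)}\ln^2d$ of the upper bound. For CNF formulas, it determines $m_\ell(k,2)$ up to one fixed polynomial in $k$, however $\ell$ grows. If any two constraints share fewer than half of their variables, we obtain the logarithm as well.

\begin{theorem}\label{thm-log}
There is an absolute constant $c$ such that for all $d\ge2$, $\ell\ge2$ and $k\ge2\ell-1$,
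$$m_\ell(k,d)\ge k^{-c}\,(d^k\ln d)^{\ell/(\ell-1)}\ .$$
\end{theorem}

Together with~(\ref{old}), this shows that for fixed $k\ge2\ell-1$ the order of magnitude of $m_\ell(k,d)$ is exactly $(d^k\ln d)^{\ell/(\ell-1)}$. Some condition on $k$ is needed, as we explain in Section~\ref{sec-open}. We have not optimized $c$. When $d^\ell$ is small compared with $k$, as for linear CNF formulas, the bounds of~\cite{Sch08,Sch10} have the better power of $k$.

\section{Assigning Variables Adaptively}

Instead of deleting heavy variables, we assign them at random. This may make other variables heavy, and we assign those next. When no heavy variable is left, the Local Lemma finishes the job.

\begin{lemma}\label{lll}
Consider a finite family of nonempty constraints of size at most $k$, such that for every variable the sum of $d^{-|C|}$ over the constraints $C$ containing it is at most $1/(4k)$. Then the family is satisfiable. A uniformly random satisfying assignment hits all literals of a given set $S$ with probability at most $p_0^{|S|}$.
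\end{lemma}

\begin{proof}
Suppose numbers $z_C\in(0,1)$ satisfy $d^{-|C|}\le z_C\prod_{C'}(1-z_{C'})$, where $C'$ runs over the other constraints sharing a variable with $C$. The Local Lemma~\cite{EL} says that the family is then satisfiable. Moreover, conditioning a uniform assignment on being satisfying multiplies the probability of an event by at most $\prod_C(1-z_C)^{-1}$, over the constraints containing a variable on which the event depends~\cite[Theorem~1.1]{HSS}.

Take $z_C=2d^{-|C|}$. These numbers sum to at most $1/(2k)$ at each variable. So the first product is at least $1/2$, and the second is at most $(1-\frac1{2k})^{-|S|}\le(1+\frac1k)^{|S|}$. \qed
\end{proof}

The difficulty is that the variables we assign depend on the values drawn earlier. We prepare for this in a general setting. Let $p\ge1/d$. A \emph{$p$-process} works in finitely many rounds. In each round it selects, depending on the past, an ordered set $B$ of unassigned variables. It then gives them random values in such a way that, conditioned on the past, every set $S$ of literals on $B$ is entirely hit with probability at most $p^{|S|}$. The assigned variables are ordered by round, and within a round by the order of $B$.

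\begin{lemma}\label{heavy}
In a $p$-process, the expected number of variables that are heavy at the start of the round in which they are assigned is at most $4k^2mp^k$.
\end{lemma}

\begin{proof}
Let $Z_C=p^{f(C)}$ while $C$ is alive, and $Z_C=0$ afterwards. This is a supermartingale starting at $p^k$. Let $Z_{C,i}$ be its value at the start of the round in which $C$ receives its $i$th assigned variable, or $0$ if there is no such round. Optional stopping gives $\E Z_{C,i}\le p^k$. By the definition of heavy, the number in question is at most $4k\sum_C\sum_{i=1}^kZ_{C,i}$. \qed
\end{proof}

A \emph{bet} may be placed in any round, after $B$ is selected and before its values are drawn. It consists of an integer $s\ge1$ and a set $W$ of at most $2k$ literals on distinct unassigned variables. Its \emph{price} is $p^s$. It is \emph{won} if at least $s$ variables of $W$ are eventually assigned and the literals on the first $s$ of them are hit. Several bets may use the same $W$. The next lemma is an adaptive form of the disjoint-family arguments of Erd\H os and Tetali~\cite{ET} and Janson and Ruci\'nski~\cite{JR}.

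\begin{lemma}\label{bets}
Suppose the total price of all bets never exceeds $\beta$. Let $X$ be the number of bets won, and $\Delta$ the largest number of won bets with a common variable. Then $\E X\le\beta$, and $X\le e\beta+K\Delta$ with probability at least $1-e^{-R}$.
\end{lemma}

\begin{proof}
Give a bet the value $p^{s-i}$ when $i$ of its first $s$ variables have been assigned, all with hits, and the value $0$ after a miss among these $s$. For bets on disjoint sets of variables, the product of the values does not increase in expectation during a round. Let $\sigma_j$ be the sum of these products over all $j$-sets of pairwise disjoint bets placed so far, with $\sigma_0=1$. Let $\gamma$ be the unspent part of $\beta$, and consider
$$\sum_{j=0}^R\sigma_j\frac{\gamma^{R-j}}{(R-j)!}\ .$$
A new bet of price $w$ raises $\sigma_j$ by at most $w\sigma_{j-1}$ and lowers $\gamma$ by $w$. This does not increase the sum, because $(\gamma-w)^i+iw(\gamma-w)^{i-1}\le\gamma^i$ for $i\ge1$. So the sum is a supermartingale, and the expected number of ordered $R$-tuples of pairwise disjoint won bets is at most $\beta^R$. The same argument with $1$ in place of $R$ gives $\E X\le\beta$.

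Each bet meets at most $2k\Delta$ won bets. If $X>e\beta+K\Delta$, choosing bets one by one therefore gives more than $(e\beta)^R$ such tuples. Now apply Markov's inequality. \qed
\end{proof}

Let $J$ be a set of variables and $|J|\le\ell\le a\le k$. Define $N_a(J)$ as the number of $C\in F$ with $J\subseteq\vbl(C)$ such that the process assigns at least $a-|J|$ variables of $\vbl(C)\setminus J$, and the literals of $C$ on the first $a-|J|$ of them are hit. We bound these numbers by downward induction on $|J|$, in the spirit of Kim and Vu~\cite{KV}.

\begin{lemma}\label{count}
Let $F$ be $\ell$-disjoint with $m\le d^{3k}$. Consider a $p$-process that assigns at most $T$ variables, and let $A\ge\max\{7pT,2K\}$. There is an event $\G$ of probability at least $1-d^{-24k}$ on which
\begin{align}
N_a(J)&\le p^{a-\ell}A^{\ell-|J|}+K^{\ell-|J|}\ ,\label{c1}\\
N_k(\{x\})&\le e\deg(x)p^{k-1}+K\max_{y\ne x}N_k(\{x,y\})\label{c2}
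\end{align}
for all $|J|\le\ell\le a\le k$ and all $x$. Moreover, $\E N_a(\emptyset)\le p^{a-\ell}A^\ell$.
\end{lemma}

\begin{proof}
Fix $a$ and a set $J$ of $j<\ell$ variables of some constraint. Say that a constraint $C$ with $J\subseteq\vbl(C)$ \emph{enters} in the round in which its $(\ell-j)$th variable outside $J$ is assigned, provided its literals outside $J$ from earlier rounds are all hit. Let $U\ne\emptyset$ consist of those of its first $\ell-j$ variables outside $J$ that belong to this round. When $C$ enters, we bet on its unassigned literals outside $J$, with $s=|U|+a-\ell$. We skip any bet that would take the total price above
$$\beta=p^{a-\ell}A^{\ell-j}/6\ .$$
If no bet is skipped, exactly $N_a(J)$ bets are won. A constraint counted by $N_a(J)$ is also counted by $N_a(J\cup\{y\})$ for each of its variables $y\notin J$. Hence $\Delta\le\max_{y\notin J}N_a(J\cup\{y\})$.

For each variable $x$ we use one more system of bets. At the start, for each constraint containing $x$, we bet that its other $k-1$ literals will be hit. Let $\G$ be the event that the inequality of Lemma~\ref{bets} holds for all our systems. There are at most $k2^km+d^{4k}\le d^{6k}$ of them, so $\Pr[\G]\ge1-d^{-24k}$. The additional systems give~(\ref{c2}).

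On $\G$ we now prove~(\ref{c1}), together with $N_\ell(J)\le A^{\ell-j}$, by downward induction on $j=|J|$. For $j=\ell$ we have $N_a(J)\le1$, as $F$ is $\ell$-disjoint. Let $j<\ell$. A constraint that enters with the set $U$ is counted by $N_\ell(J\cup U)$, and at most $T^i$ sets $U$ of size $i$ occur. So all proposed bets together cost at most
$$p^{a-\ell}\sum_{i=1}^{\ell-j}(pT)^iA^{\ell-j-i}\le\beta\ ,$$
and none is skipped. It follows that
$$N_a(J)\le\tfrac12p^{a-\ell}A^{\ell-j}+K\max_{y\notin J}N_a(J\cup\{y\})\ .$$
Since $K\le A/2$, both claims follow. Finally, with the $\beta$ belonging to $J=\emptyset$, we have $\E N_a(\emptyset)\le\beta+md^{-24k}\le p^{a-\ell}A^\ell$. \qed
\end{proof}

\section{A Lower Bound for All Parameters}

When $d$ is small, a few nearly violated constraints can forbid every value of a variable. As in Beck's algorithm~\cite{Beck}, we therefore intervene early: every alive constraint will keep at least $r$ unassigned variables. The set $H$ in the next lemma is empty in this section, and will be used in the next one.

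\begin{lemma}\label{complete}
Let $F$ be $\ell$-disjoint with $m\le d^{3k}$. Let $T,r$ be positive integers with $a:=k-2r+2\ge\ell$, let $p\ge p_0$ and $A\ge\max\{7pT,2K\}$, and let $H$ be a set of at most $T/2$ variables. Suppose that
\begin{enumerate}
\item[(i)] some $p$-process on $H$, with probability at least $3/4$, assigns all of $H$ and leaves $f(C)\ge r$ for every alive constraint $C$;
\item[(ii)] $4k^2mp^k\le T/16$, and if $r\ge2$, also $kp^{a-\ell}A^\ell\le T/16$;
\item[(iii)] inequalities~(\ref{c1}) and~(\ref{c2}) imply $N_a(\{x\})\le d^r/(8k)$ for all $x\notin H$.
\end{enumerate}
Then $F$ is satisfiable.
\end{lemma}

\begin{proof}
Run the process from (i), and give up if it fails. We continue in rounds, maintaining $f(C)\ge r$ for all alive $C$. Call an alive constraint \emph{short} if $f(C)\le2r-2$. Let $B$ consist of all heavy variables and all unassigned variables of short constraints. If $B$ is empty, apply Lemma~\ref{lll} to the unassigned parts of the alive constraints. This satisfies $F$.

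Otherwise, call an alive constraint $C$ \emph{critical} if fewer than $r$ of its unassigned variables lie outside $B$. Let $b(C)=|\vbl(C)\cap B|$. Every critical $C$ has $b(C)\ge r$: if it is short, then $b(C)=f(C)$, and if not, then $b(C)\ge(2r-1)-(r-1)$. We apply the first of these rules that fits.
\begin{enumerate}
\item If assigning $B$ would bring the number of assigned variables to $T$ or more, assign just enough variables of $B$ to reach $T$, independently and uniformly, and give up.
\item If for some $x\in B$ the sum of $d^{-b(C)}$ over the critical $C$ containing $x$ exceeds $1/(4k)$, assign $B$ independently and uniformly, and give up.
\item Choose uniformly an assignment to $B$ that satisfies all critical constraints.
\end{enumerate}
By Lemma~\ref{lll}, Rule~3 is well defined and the whole procedure is a $p$-process. It assigns at most $T$ variables, and Rule~3 preserves the invariant. It remains to bound the probability of giving up.

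Every short constraint is counted by $N_a(\emptyset)$, and there are none if $r=1$. By Lemmas~\ref{heavy} and~\ref{count} and by (ii), the expected number of variables assigned outside $H$ is at most $T/8$. So Rule~1 is used with probability at most $1/4$.

Now condition on a history that leads to Rule~2, with variable $x$. Let $C$ be a critical constraint containing $x$, with $o\le r-1$ unassigned variables outside $B$. After the round, it has $k-o-1\ge a-1$ assigned variables other than $x$. It already has $k-b(C)-o$ hits, and
$$(a-1)-(k-b(C)-o)\le b(C)-r\ .$$
So it will be counted by $N_a(\{x\})$ with probability at least $d^{r-b(C)}$. The conditional expectation of $N_a(\{x\})$ therefore exceeds $d^r/(4k)$. But $N_a(\{x\})$ is always at most $m$, and on $\G$ it is at most $d^r/(8k)$. Thus $\G$ fails with conditional probability at least $1/(8km)$. Hence Rule~2 is used with probability at most $8km\,d^{-24k}<1/4$.

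Altogether we give up with probability less than $3/4$. \qed
\end{proof}

\begin{proposition}\label{prop-main}
There is an absolute constant $c_1$ such that $m_\ell(k,d)\ge k^{-c_1}qd^k$ whenever $q\ge k^{c_1}d\ln d$.
\end{proposition}

\begin{proof}
Let $r\ge1$ be minimal with $d^r\ge16kK^{\ell-1}$, let $a=k-2r+2$, and put
$$A=\frac qd\left(600k\,d^{2r-2}\right)^{-1/(\ell-1)},\qquad\text{so that}\qquad A^{\ell-1}=\frac{d^{a-\ell+1}}{600k}\ .$$
We claim that $A\ge k^{-O(1)}q/d$. This is clear for $r=1$. For $r\ge2$ we have $d\le d^{r-1}<16kK^{\ell-1}$. As $K=O(k^2\ln d)$, this forces $\ln d\le k^{O(1)}$. Hence $d^{(2r-2)/(\ell-1)}\le(16kK)^2\le k^{O(1)}$, proving the claim. If $c_1$ is large enough, it follows that $A\ge2K$. In particular $A>1$, so $a\ge\ell$.

Apply Lemma~\ref{complete} with $H=\emptyset$, $p=p_0$ and $T=\lfloor A/(7p)\rfloor\ge Ad/12$. Condition (i) holds because $k\ge r$. We have $p^{a-\ell}A^{\ell-1}\le d/(200k)$. This gives the second half of (ii) and, by the choice of $r$, also (iii). The first half of (ii) holds whenever $m\le Ad^{k+1}/(2100k^2)$. This quantity lies between $k^{-O(1)}qd^k$ and $d^{3k}$. \qed
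\end{proof}

What remains is the case in which $q$ is hardly larger than $d$. Here we use only that distinct constraints have distinct sets of variables. As in the distortion method for covering systems~\cite{BBMST}, we bound the second moment of the number of forbidden values.

\begin{proposition}\label{prop-distinct}
For all $k,d\ge2$ we have $m_k(k,d)\ge k^{-O(1)}d^{k+1}$.
\end{proposition}

\begin{proof}
For $d<2k^2$, the union bound $m_k(k,d)\ge d^k-1$ suffices. Otherwise let $p=p_0$ and $T=\lfloor1/(k^2p)\rfloor\ge d/(3k^2)$. Let $F$ be $k$-disjoint with $m\le d^{k+1}/(1000k^4)$.

A value $b$ of $x$ is \emph{blocked} if $x\ne b$ is the only unassigned literal of an alive constraint. In each round we select one heavy variable and give it a uniformly random unblocked value. We give up if $T$ variables have been assigned, or if some unassigned variable has more than $d/(k+1)$ blocked values. This is a $p$-process that never violates a constraint. If it runs out of heavy variables, Lemma~\ref{lll} shows that $F$ is satisfiable. By Lemma~\ref{heavy}, it reaches $T$ variables with probability at most $4k^2mp^k/T<1/4$.

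Let $M(J)$ count the constraints that at some time are alive with exactly $J$ as their set of unassigned variables. Put $\Phi_j=\E\sum_{|J|=j}M(J)^2$. Since $F$ is $k$-disjoint, $\Phi_k=m$.

Let $1\le|J|=j<k$, and let $y_t$ be the variable of round $t$. Let $n_t(J)$ count the alive constraints whose unassigned set is $J\cup\{y_t\}$ at the start of this round; it is $0$ if $y_t\in J$ or the process has ended. Let $g_t(J)$ count those that are still alive after the round. Then $M(J)=\sum_tg_t(J)$. Conditioned on the past, $g_t(J)$ has mean at most $pn_t(J)$, and so $g_t(J)^2$ has mean at most $pn_t(J)^2$. Moreover,
$$\E\sum_{|J|=j}\sum_tn_t(J)^2\le\Phi_{j+1}\ ,$$
because a $(j+1)$-set contributes only in the round that assigns its first variable. Expand $M(J)^2=\sum_t\bigl(g_t(J)^2+2g_t(J)\sum_{t'<t}g_{t'}(J)\bigr)$, take conditional expectations, and then bound the inner sum by $M(J)$. With the Cauchy--Schwarz inequality this gives
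$$\Phi_j\le p\Phi_{j+1}+2p\,\E\sum_{|J|=j}\sum_{t\le T}n_t(J)M(J)\le p\Phi_{j+1}+2p\sqrt{T\Phi_j\Phi_{j+1}}\ .$$
As $pT\le k^{-2}$, we get $\Phi_j\le(1+2/k)^2p\Phi_{j+1}$, and hence $\Phi_1\le e^5md^{1-k}$. A variable $x$ has at most $M(\{x\})$ blocked values. So we give up because of blocked values with probability at most $\Phi_1(k+1)^2/d^2<1/4$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm-all}.}
If $q\ge k^{c_1}d\ln d$, use Proposition~\ref{prop-main}. Otherwise $d^{1/k}\le q/d<k^{c_1}\ln d$. This forces $\ln d\le k^{O(1)}$, and so $q\le k^{O(1)}d$. Every $\ell$-disjoint CSP is $k$-disjoint, so Proposition~\ref{prop-distinct} gives $m_\ell(k,d)\ge m_k(k,d)\ge k^{-O(1)}qd^k$. \qed

\section{Meeting the Upper Bound}

Let $k\ge2\ell-1$. If $\ln d\le k^{c_2}$, where $c_2$ is a large absolute constant, Theorem~\ref{thm-log} follows from Theorem~\ref{thm-all}. So assume $\ln d>k^{c_2}$, and put
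$$\varepsilon=\frac1k,\qquad\delta=\frac{\varepsilon}{20},\qquad\eta=\frac{\delta}{4k^2},\qquad L=\frac{\eta\ln d}{200k}\ ,$$
$$p=2d^{\eta-1},\qquad T=\lceil qd^{2k\eta}\rceil,\qquad A=7pT,\qquad\Lambda=K^k\ .$$
We take $c_2$ so large that $L\ge1$ and that each factor of size $(k\ln d)^{O(k)}$ occurring below is at most $d^\eta$. This covers constants, $2^k$, $L$, $K$, $\Lambda$ and bounded products of them.

Let $F$ be $\ell$-disjoint with
\begin{equation}\label{size}
m\le(Ld^k)^{\ell/(\ell-1)}/k\le L^2qd^k\ .
\end{equation}
Then $m\le d^{3k}$ and $64k^2mp^k\le T$. Let $H$ be the set of variables of degree more than $p^{-k}$, so $|H|\le kmp^k\le T/2$.

The assumption on $k$ gives $k-1\ge\ell$ and $q\ge d^{2+\varepsilon}$. Hence $2K\le A\le(q/d)d^{3k\eta}$ and $(q/d)^{\ell-2}=d^{k-\ell+2}/q\le d^{k-\ell-\varepsilon}$. It follows that
\begin{equation}\label{par}
p^{k-\ell}A^{\ell-2}\le d^{\delta-\varepsilon}\qquad\text{and}\qquad T^{\ell-1}\le d^{k+\delta}\ .
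\end{equation}
So~(\ref{c1}) implies, for distinct variables $x,y$,
\begin{equation}\label{pairs}
N_k(\{x,y\})\le\Lambda\qquad\text{and}\qquad N_{k-1}(\{x,y\})\le d^{1+\delta-\varepsilon}\ .
\end{equation}

Our task is to assign $H$, and now most values of a variable may be blocked when its turn comes. We compensate by increasing the weights of the surviving values. These updates, the cap on the weights and the use of entropy come from Johansson's method~\cite{Joh}; see~\cite{FM} for hypergraphs and~\cite{MS} for a version that treats one vertex at a time. The initial removal of popular literals is also used in~\cite{DEKO}.

\begin{lemma}\label{core}
There is a $p$-process on $H$ that, with probability at least $3/4$, assigns all of $H$ and violates no constraint.
\end{lemma}

\begin{proof}
Order $H=\{x_1,\dots,x_n\}$ by nonincreasing degree, and let $F_H$ consist of the constraints with all variables in $H$. For $C\in F_H$, let $v(C)$ be its last literal and $u(C)$ the one before. The other $k-2\ge1$ literals form its \emph{stem}. The number of constraints of $F_H$ that end in $x_i$ is at most
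\begin{equation}\label{back}
\min\{km/i,\ i^{\ell-1}\}\le(km)^{(\ell-1)/\ell}\le Ld^k\ .
\end{equation}
Any $j\le\ell$ variables lie together in at most $T^{\ell-j}$ constraints of $F_H$. Call a literal \emph{popular} if it lies in more than $d^{k-1+2\delta}$ of these constraints. By~(\ref{par}), each variable carries at most $d^{1-\delta}$ popular literals.

\medskip\noindent\emph{The process.}
Each literal $v$ on $H$ has a weight $\omega(v)$, initially $0$ if it is popular and $1/d$ otherwise. It is \emph{active} if $0<\omega(v)\le p/2$, and \emph{frozen} if $\omega(v)>p/2$. Whenever the whole stem of some $C\in F_H$ has been hit, we draw an \emph{arc} from $u(C)$ to $v(C)$; parallel arcs are allowed. Round $t$ assigns $x_t$, and all arcs leaving its literals are present before that round. We halt instead of executing round $t$ if
\begin{enumerate}
\item[(H1)] more than $\Lambda$ arcs lead from $x_t$ to one other variable, or
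\item[(H2)] two distinct unpopular literals have more than $d^{1-\varepsilon/2}$ common in-neighbors, or
\item[(H3)] the active literals on $x_t$ have total weight less than $k/(k+1)$.
\end{enumerate}
Otherwise we choose an active literal $u$ on $x_t$, with probability $\pi_t(u)$ proportional to its weight, and hit it. Then $\pi_t(u)\le(1+1/k)\omega(u)\le p$, so this is a $p$-process. For every active literal $v$ on a later variable, let $h_t(v)\le\Lambda p\le1/2$ be the probability that the chosen literal has an arc to $v$. If it has one, set $\omega(v)=0$. If not, divide $\omega(v)$ by $1-h_t(v)$. All other weights stay unchanged, and in all other cases we put $h_t(v)=0$. Write $\omega_t$ for the weights after round $t$.

Once the stem of $C$ and $u(C)$ are hit, $v(C)$ is inactive for good. So no constraint is violated. All nonzero weights lie in $[1/d,p]$. A literal that is active after round $t$ has weight $d^{-1}\prod_{t'\le t}(1-h_{t'}(v))^{-1}\le d^{\eta-1}$, and therefore always
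\begin{equation}\label{hazard}
\sum_th_t(v)\le\eta\ln d+1\le\ln d\ .
\end{equation}
Let $\G$ be the event of Lemma~\ref{count} for this process. By~(\ref{pairs}), it excludes (H1). We deal with (H2) in Step~1 and with (H3) in Steps~2 and~3.

\medskip\noindent\emph{Step 1: common in-neighbors.}
Fix distinct unpopular literals $v,v'$. Consider the pairs $C,C'\in F_H$ with $v(C)=v$, $v(C')=v'$ and $u(C)=u(C')$ whose stems can be hit simultaneously. For each pair, bet at the start that the union of the stems will be hit.

The two stems share $j\le\ell-2$ literals. Given $C$ and the shared literals, we know $j+2$ variables of $C'$, which leaves at most $T^{\ell-2-j}$ choices. By~(\ref{par}), $T^{\ell-2-j}p^{k-2-j}\le d^{\delta-\varepsilon}$. So the total price is at most
$$d^{k-1+2\delta}p^{k-2}\cdot2^kd^{\delta-\varepsilon}\le d^{1+4\delta-\varepsilon}\ .$$
On $\G$, by~(\ref{pairs}), there are at most $d^{1+\delta-\varepsilon}$ choices of $C$ whose stem is hit and contains a given variable. Each has at most $\Lambda$ partners $C'$ whose stem is hit. The same holds with $C$ and $C'$ exchanged, so $\Delta\le2\Lambda d^{1+\delta-\varepsilon}$. By Lemma~\ref{bets}, the probability that $\G$ holds and more than $d^{1-\varepsilon/2}$ bets are won is at most $e^{-R}$. Every common in-neighbor of $v$ and $v'$ gives a different won bet.

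\medskip\noindent\emph{Step 2: the weight put at risk.}
Fix $x=x_i$. Let $C\in F_H$ end in $x$, and let $u(C)$ be on $x_t$. Put
$$Y_C=\pi_t(u(C))\,\omega_{t-1}(v(C))$$
if round $t$ is executed, the stem of $C$ is hit, and $u(C)$ and $v(C)$ are active at the start of that round. Otherwise put $Y_C=0$. With $Y=\sum_CY_C$ we have
\begin{equation}\label{risk}
\sum_t\ \sum_{v\text{ on }x}\omega_{t-1}(v)h_t(v)\le Y\ .
\end{equation}
Call two constraints ending in $x$ \emph{separated} if they share no other variable and have different last literals. We claim that for pairwise separated $C_1,\dots,C_R$,
\begin{equation}\label{moment}
\E\prod_{j=1}^RY_{C_j}\le2\,(ed^{-k})^R\ .
\end{equation}

These constraints contain $kR\le K$ distinct literals. Give each of them a factor equal to its current weight, with two exceptions. Once the variable of a stem literal is assigned, its factor is the indicator that it was hit. The factor of $v(C_j)$ is no longer updated in or after the round of $u(C_j)$. Let $\Pi_t$ be the product of the factors after round $t$, or $0$ if that round is not executed. Then $\Pi_0\le d^{-kR}$. If $t^*$ is the last of the rounds of the $u(C_j)$, then $\prod_jY_{C_j}\le(1+1/k)^R\Pi_{t^*}$.

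Consider an executed round $t\le t^*$. Let $V$ be the set of our active literals on later variables whose factors are still updated. Then $\sum_{v\in V}h_t(v)\le K\Lambda p\le1/2$. We have $\E[\Pi_t\mid\text{past}]\le\rho_t\Pi_{t-1}$, where $\rho_t$ is as follows. If $x_t$ carries one of our stem literals, which happens in $(k-2)R$ rounds, we may take
$$\rho_t=(1+1/k)(1+2K\Lambda p)\ .$$
Otherwise let $h_t(v,v')$ be the probability that the chosen literal has arcs to both $v$ and $v'$. By the Bonferroni inequality, all of $V$ survives with probability at most $1-\sum_vh_t(v)+\sum_{\{v,v'\}}h_t(v,v')$. In that case the product grows by a factor of at most $(1-\sum_vh_t(v))^{-1}$. So we may take
$$\rho_t=1+2\sum_{\{v,v'\}\subseteq V,\ v\ne v'}h_t(v,v')\ .$$
Since (H2) is false before each executed round, $\sum_th_t(v,v')\le pd^{1-\varepsilon/2}$ for each pair. Putting $\rho_t=1$ for rounds not executed, we always have
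$$\prod_t\rho_t\le(1+1/k)^{(k-2)R}\exp\bigl(2K^2\Lambda p+2K^2d^{\eta-\varepsilon/2}\bigr)\le2(1+1/k)^{(k-2)R}\ .$$
Each $\rho_t$ is determined before round $t$, so $\Pi_t/(\rho_1\cdots\rho_t)$ is a supermartingale. This proves~(\ref{moment}).

By~(\ref{back}) and~(\ref{moment}), the sum of $\prod_jY_{C_j}$ over all ordered, pairwise separated $R$-tuples has expectation at most $2(eL)^R$. We now bound this sum from below on $\G$. Fix $C$. For each of its variables $y\ne x$, at most $N_{k-1}(\{x,y\})\le d$ constraints $C'$ containing $y$ have $Y_{C'}>0$, and each has $Y_{C'}\le p^2$. The $C'$ with $v(C')=v(C)$ contribute at most $p\Lambda\sum_th_t(v(C))$ to $Y$. By~(\ref{hazard}), the constraints not separated from $C$, including $C$, thus contribute at most
$$kdp^2+p\Lambda\ln d\le1/R\ .$$
So if $Y\ge1$, the sum over tuples is at least $(Y-1)^R$. Markov's inequality gives
$$\Pr[\G\text{ and }Y>9L]\le2(e/8)^R\le2e^{-R}\ .$$

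\medskip\noindent\emph{Step 3: most of the weight stays active.}
For $t<i$ consider
$$S_t=\sum_{v\text{ on }x}\omega_t(v)\qquad\text{and}\qquad D_t=\sum_{v\text{ on }x}\omega_t(v)\ln\bigl(d\,\omega_t(v)\bigr)\ ,$$
where $0\ln0=0$ and both stay constant after a halt. Then $S_t$ is a martingale with $S_0\ge1-d^{-\delta}$. Also $D_0=0$, and the conditional mean of $D_t-D_{t-1}$ is $-\sum_v\omega_{t-1}(v)\ln(1-h_t(v))$. By~(\ref{risk}), these means add up to at most $2Y$.

For both sequences, the centered increment in round $t$ is a sum of at most $\Lambda$ terms, one for each $v$ with $h_t(v)>0$. Such a term has mean zero and takes two values at most $p\ln d$ apart, one of them with probability $h_t(v)$. So the centered increments are at most $\Lambda p\ln d\le d^{-1/2}$ in absolute value. By the Cauchy--Schwarz inequality and~(\ref{hazard}), their conditional variances add up to at most $\Lambda\cdot d\ln d\cdot(p\ln d)^2\le d^{-1/2}$.

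Freedman's inequality~\cite{Fre} states that a martingale with increments bounded by $b$ and total conditional variance at most $\sigma^2$ moves by $\lambda$ or more with probability at most $2\exp(-\lambda^2/(2\sigma^2+2b\lambda))$. For $\lambda=1/(10k)$, this is at most $2\exp(-\sqrt d/(400k^2))\le e^{-R}$ in our case. So on $\G$, apart from an event of probability at most $4e^{-R}$,
$$S_{i-1}\ge1-\frac2{10k}\qquad\text{and}\qquad D_{i-1}\le19L\ .$$
All terms of $D_{i-1}$ are nonnegative, and a frozen literal contributes at least $\eta\ln d$ times its weight. So the frozen literals on $x$ weigh at most $19L/(\eta\ln d)<1/(10k)$ in total. The active ones weigh at least $1-3/(10k)>k/(k+1)$, and (H3) does not occur in round $i$.

Summing over all pairs of literals and all variables, the process halts with probability at most $d^{-24k}+(d^{10k}+4d^{4k})e^{-R}<1/4$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm-log}.}
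Apply Lemma~\ref{complete} with $r=1$, so $a=k$, and with $p,T,A,H$ as above. Condition (i) is Lemma~\ref{core}, and (ii) was noted after~(\ref{size}). For $x\notin H$, inequalities~(\ref{c2}) and~(\ref{pairs}) give $N_k(\{x\})\le e/p+K\Lambda\le d/(8k)$, which is (iii). So every $\ell$-disjoint CSP obeying~(\ref{size}) is satisfiable. Since $L=\ln d/(16000k^4)$, the theorem follows. \qed

\section{Conclusions and Open Problems}\label{sec-open}

For $k\ge2\ell-1$, no unsatisfiable $\ell$-disjoint CSP is smaller than the random one by more than a polynomial in $k$. For smaller $k$, an additional factor $(\ln d)^{\ell/(\ell-1)}$ remains in doubt.

That factor is not always there, as a familiar affine-plane construction shows (compare~\cite{DEKO}). Take a prime $Q$ with $d<Q\le2d$. Use the points of the affine plane of order $Q$ as variables, and $d$ of its directions as values. For any two points $x,y$ on a line of direction $b$, include the constraint $\{x\ne b,y\ne b\}$. A satisfying assignment would map $Q^2$ points injectively to $dQ$ lines, so there is none. Hence $m_2(2,d)<8d^4$, and Theorem~\ref{thm-log} fails for $k=\ell=2$. Is this the only pair for which the logarithm is missing?

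The dependence on $k$ is also open. Our method does not narrow the gap for linear CNF formulas. Is $k^24^k$ the true order of $m_2(k,2)$?

\end{document}
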